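\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\mintb}{\textbf{MINTB}}
\newcommand{\np}{\textbf{NP}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\tfix}{\tau_{\mathrm{fix}}}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\nx}{next}
\DeclareMathOperator{\pay}{pay}
\DeclareMathOperator{\ent}{enter}

\title{The Minimum Tollbooth Problem in Atomic Network\\ Congestion Games with a Varying Number of Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tollbooths are built once, but the number of players using a network changes. For $n$ unsplittable players with a common source and sink, let $\tau(n)$ be the minimum number of tolled edges that turns some social optimum into an exact pure Nash equilibrium. We study $\tau$ as a function of $n$.

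By a reduction from Hilbert's tenth problem, we show that it is undecidable whether $k$ tollbooths suffice for all $n$ when the costs are polynomials with non-negative integer coefficients. This holds for one fixed series-parallel graph, with $k$ and the degree bounded by large constants, and whether or not the booths may be moved when $n$ changes. On series-parallel graphs with $m$ edges, no algorithm approximates the required number of booths within a factor $o(m)$. For affine costs, in contrast, $\tau$ is eventually periodic on every graph and can be computed for all $n$ at once. Periodicity already fails for two parallel links with quadratic costs.
\end{abstract}

\section{Introduction}

In an atomic network congestion game, finitely many players each choose a path, and an edge becomes more expensive as more players use it. Rosenthal \cite{rosenthal} showed that these games have pure Nash equilibria, but the equilibria need not minimize the total cost. Tolls can correct this. Fotakis and Spirakis \cite{fotakis}, for example, compute tolls that turn a social optimum of a symmetric game into an equilibrium.

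Since every tolled edge needs a booth, Hearn and Ramana \cite{hearn} asked for such tolls on as few edges as possible. This is the minimum tollbooth problem (\mintb). For non-atomic games, Bai, Hearn, and Lawphongpanich \cite{bai} proved it \np-hard. Basu, Lianeas, and Nikolova \cite{basu} extended the hardness to a single commodity and solved the series-parallel case. Nickerl \cite{nickerl} carried the problem over to atomic games. He shows \np-hardness and \textbf{W[2]}-hardness, and proposes a dynamic program for implementing a given state on a series-parallel graph. A theorem of Hoefer and Skopalik \cite{hoefer} shows that even deciding whether any toll is needed is \np-hard for three players on a series-parallel graph.

All of these results take the amount of traffic as part of the input. However, a price is much easier to change than the location of a booth. We therefore ask: How many tollbooths does a network need in order to be ready for \emph{every} number of players?

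Three lines of work come close to this question. Colini-Baldeschi, Klimm, and Scarsini \cite{colini} look for one toll vector that is optimal for all demands in a non-atomic game, without counting booths. Klimm and Matuschke \cite{klimm} study smallest sets of edges on which tolls and subsidies can induce every flow under every cost function from a class. Such sets cannot exploit that the costs are known and that only optima have to be induced. The closest work is by Bertrand, Markey, Sadhukhan, and Sankur \cite{bertrand}, who let the number of players vary in atomic games without tolls. For series-parallel networks with linear costs, they show that the equilibria and the local social optima are definable in Presburger arithmetic. We are not aware of earlier work on how the number of tollbooths depends on the number of players.

\paragraph{Contribution:} We show that our question is undecidable for symmetric games whose costs are polynomials with non-negative integer coefficients. The graph, the number $k$ of booths, and a bound on the degrees can all be fixed, so that the input consists only of the coefficients. The graph is series-parallel, and even extension-parallel. It does not help to allow the booths to move, or to ignore finitely many player numbers. On a family of series-parallel graphs, we also obtain a gap: No algorithm distinguishes networks in which $k$ fixed booths always suffice from networks in which a constant fraction of all edges must be tolled for infinitely many player numbers. The constants are very large, and we make no attempt to optimize them.

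The difficulty is that a symmetric game has only one free parameter, and that each cost function is monotone, convex, and sees only its own edge. We nevertheless make the social optimum enumerate all vectors of natural numbers as the population grows. We then make the incentive to leave the optimum evaluate a prescribed multivariate polynomial on these vectors.

The result needs both non-linear costs and indivisible players. For affine costs, we extend the approach of \cite{bertrand} to tolls and arbitrary graphs. The number of booths is then an eventually periodic function of the number of players, and the question is decidable. Two quadratic links already destroy the periodicity. For non-atomic games, the question is decidable for all polynomial costs.

\section{Preliminaries}

We write $\N=\{0,1,2,\dots\}$ and $[r]=\{1,\dots,r\}$.

\begin{definition}
A \emph{network} consists of a directed or undirected multigraph $G=(V,E)$ with $m$ edges, a source $s$, a sink $t$ reachable from $s$, and for each edge $e$ a cost polynomial $c_e$ with non-negative rational coefficients. For $n\ge1$, the game $\Gamma_n$ has $n$ players. A \emph{state} assigns a simple $s$-$t$ path to each of them. The \emph{congestion} $x_e$ is the number of players using $e$, and a player on path $\pi$ has cost $\sum_{e\in\pi}c_e(x_e)$. A \emph{social optimum} is a state minimizing $\sum_e x_ec_e(x_e)$. A state is a \emph{pure Nash equilibrium} if no player can strictly lower her cost by changing only her own path.
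\end{definition}

\begin{definition}
A toll vector $\theta\in\mathbb{R}_{\ge0}^E$ \emph{implements} a state if that state is a pure Nash equilibrium for the costs $c_e+\theta_e$. A set $F\subseteq E$ \emph{serves} $n$ if some toll vector vanishing outside $F$ implements some social optimum of the untolled game $\Gamma_n$. Let $\tau(n)$ be the minimum size of a set serving $n$. We put
\[
\tau_\infty=\limsup_{n\to\infty}\tau(n),\qquad \tau_{\max}=\max_{n\ge1}\tau(n),\qquad \tfix=\min\{|F| : F\text{ serves every }n\ge1\}.
\]
\end{definition}

Thus $\tau(n)$ is the optimal value of \mintb{} as defined in \cite{nickerl}. The number $\tfix$ counts permanent booths with adjustable prices, $\tau_{\max}$ counts movable booths, and $\tau_\infty$ counts movable booths in heavy traffic. Clearly $\tau_\infty\le\tau_{\max}\le\tfix$.

The \emph{marginal cost} of a polynomial $c$ is
\[
c^*(x)=xc(x)-(x-1)c(x-1)=c(x)+(x-1)\bigl(c(x)-c(x-1)\bigr).
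\]
If $c$ has non-negative coefficients, then $c^*-c$ is non-negative and non-decreasing on the positive integers. If $c$ is also non-constant, then $c^*$ is strictly increasing there. Given a social optimum, toll each used edge with $c_e^*(x_e)-c_e(x_e)$. A deviation then raises the cost of the deviating player by at least as much as it raises the social cost. Hence $E$ serves every $n$, and the numbers above are well defined. Each single value $\tau(n)$ is computable, by solving one linear program for every optimum and every $F$.

We will often prescribe the marginal cost instead of the cost. The \emph{mean} $\overline R$ of a polynomial $R$ is the polynomial with $\overline R(x)=\frac1x\sum_{j=1}^xR(j)$ for all positive integers $x$. Its marginal cost is $R$. The mean of $x^\nu$ has degree $\nu$ and leading coefficient $1/(\nu+1)$. It can have negative coefficients, but a shift removes them.

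\begin{lemma}\label{lem:shift}
For $0\le\nu\le h$, the coefficient of $x^\nu$ in the mean of $(x+M)^h$ is a polynomial in $M$ of degree $h-\nu$ with positive leading coefficient.
\end{lemma}
\begin{proof}
The mean equals $\sum_{i}\binom hiM^{h-i}\,\overline{x^i}$. Only the terms with $i\ge\nu$ contribute to $x^\nu$, and the term $i=\nu$ contributes $\binom h\nu M^{h-\nu}/(\nu+1)$.
\end{proof}

A graph is \emph{series-parallel} if it is built from single edges by series and parallel compositions. It is \emph{extension-parallel} if this can be done so that one part of every series composition is a single edge.

\section{Atomic \mintb{} for All Player Numbers is Undecidable}

We reduce from Hilbert's tenth problem. By the theorem of Davis, Putnam, Robinson, and Matiyasevich, applied to a universal equation \cite{matiyasevich}, there are constants $r,\delta\ge1$ for which the following problem is undecidable.

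\begin{definition} \textbf{Diophantine solvability}:

\begin{tabular}{ll}
\textit{Input:} & A polynomial $P\in\mathbb{Z}[y_1,\dots,y_r]$ of degree at most $\delta$\\
\textit{Question:} & Does $P$ have a zero in $\N^r$?
\end{tabular}
\end{definition}

We fix such $r$ and $\delta$ and set
\[
d=4\delta,\qquad D=d+3,\qquad J=(d+2)^{r+1}.
\]
An arbitrary integer $K\ge1$ will determine the size of the gap. Our network consists of two branches of the same shape, called $+$ and $-$. As $n$ grows, the social optimum fills them in rounds $b=0,1,2,\dots$. We aim for four properties:
\begin{enumerate}
\item[I)] The congestions in round $b$ encode a vector $y(b)\in\N^r$, and every vector occurs infinitely often.
\item[II)] In each round, the social optimum fills branch $-$ before branch $+$.
\item[III)] In the middle of round $b$, a player wants to switch branches exactly if $P(y(b))=0$.
\item[IV)] A fixed set of tollbooths, whose size does not depend on $K$, prevents all other deviations.
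\end{enumerate}

\paragraph{The graph:} For $0\le j\le J$, define $w_j=(w_{j,0},\dots,w_{j,r})$ by $w_{j,i}=j^{(d+2)^i}$. Then $0=w_0\le w_1\le\dots\le w_J$ in every coordinate. A \emph{bundle} $A$ is a set of $K$ parallel edges with a common cost function $c_A$. For each $\sigma\in\{+,-\}$, the graph $G_K$ has nodes $v_1^\sigma,\dots,v_J^\sigma$, and we put $v_{J+1}^\sigma=s$. Branch $\sigma$ consists of
\begin{itemize}
\item a \emph{trunk bundle} $A_j^\sigma$ from $v_{j+1}^\sigma$ to $v_j^\sigma$ for each $j\in[J]$;
\item a bundle $X^\sigma$ from $v_1^\sigma$ to $t$, called the \emph{main exit};
\item for each $j\in[J]$ and $i\in\{0,\dots,r\}$, exactly $w_{j,i}-w_{j-1,i}$ \emph{side exits of type $i$} at $v_j^\sigma$. Each of them is a bundle from $v_j^\sigma$ to a new node. That node is joined to $t$ by a single edge of cost $0$, called a \emph{gate}.
\end{itemize}

\begin{figure}[ht]
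\centering
\begin{tikzpicture}[v/.style={circle,draw,inner sep=1pt,minimum size=7mm},
 o/.style={circle,draw,inner sep=1.6pt}, b/.style={->,line width=1.5pt}]
\node[v] (s) at (0,0) {$s$};
\node[v] (t) at (10.5,0) {$t$};
\foreach \sg/\lab/\nm in {1/+/p,-1/-/q}{
 \node[v] (a\nm) at (1.7,1.8*\sg) {$v_J^{\lab}$};
 \node[v] (b\nm) at (4.6,1.8*\sg) {$v_2^{\lab}$};
 \node[v] (c\nm) at (7.2,1.8*\sg) {$v_1^{\lab}$};
 \node[o] (x\nm) at (2.9,0.3*\sg) {};
 \node[o] (y\nm) at (5.3,0.65*\sg) {};
 \node[o] (z\nm) at (7.4,0.8*\sg) {};
 \draw[b] (s)--(a\nm); \draw[b,dotted] (a\nm)--(b\nm); \draw[b] (b\nm)--(c\nm);
 \draw[b] (c\nm)--(t);
 \draw[b] (a\nm)--(x\nm); \draw[b] (b\nm)--(y\nm); \draw[b] (c\nm)--(z\nm);
 \draw[->,red] (x\nm)--(t); \draw[->,red] (y\nm)--(t); \draw[->,red] (z\nm)--(t);
 \node at (0.4,1.15*\sg) {$A_J^{\lab}$};
 \node at (5.9,2.2*\sg) {$A_1^{\lab}$};
 \node at (9.2,1.2*\sg) {$X^{\lab}$};
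}
\end{tikzpicture}
\caption{The graph $G_K$, with only one side exit drawn per node. Thick arrows are bundles of $K$ edges. Thin red arrows are gates.}
\label{fig:graph}
\end{figure}

Figure \ref{fig:graph} shows the construction. The bundle $A_j^\sigma$ feeds the main exit and exactly $w_{j,i}$ side exits of each type $i$. There are
\[
k=2\sum_{i=0}^r w_{J,i}\ \text{ gates}\qquad\text{and}\qquad m=K(2J+2+k)+k\ \text{ edges}.
\]
The graph $G_K$ is series-parallel, and $G_1$ is extension-parallel. Removing $t$ leaves a tree with multiple edges, so the simple $s$-$t$ paths are the same whether or not we direct the edges. Every such path uses exactly one exit. The \emph{route} $R(X)$ of an exit $X$ consists of $X$ and the trunk bundles between $s$ and $X$.

\paragraph{Enumerating all vectors:} For an integer $Z\ge2$, let $B=Z^{2^r}+1$ and
\[
Q_i(x)=\bigl(x+Z^{2^{r-i}}-1\bigr)^{2^i}-B\quad(i\in[r]),\qquad Q_0(x)=Q_r(x-1).
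\]
By Lemma \ref{lem:shift}, we can fix $Z$ so large that the mean of $(Q_i+B)^\nu$ has non-negative coefficients for all $0\le i\le r$ and $\nu\in[D]$. Each $Q_i$ is a monic integer polynomial of degree at least $2$. On $[1,\infty)$ it is convex, strictly increasing, and greater than $-B$. Moreover,
\begin{equation}\label{eq:Q}
Q_i(1)\le-1\qquad\text{and}\qquad Q_i(a)\ge a-3\quad\text{for all integers }a\ge2,
\end{equation}
where the second bound follows from $Q_i(2)\ge-1$.

For $b\in\N$, let $a_i(b)$ be the number of integers $a\ge1$ with $Q_i(a)\le b$. This will be the congestion of a side exit edge of type $i$ in round $b$. Writing $\rho_i=\lfloor(b+B)^{1/2^i}\rfloor$, we have
\begin{equation}\label{eq:a}
\rho_0=b+B,\qquad \rho_i=a_i(b)+Z^{2^{r-i}}-1\quad(i\in[r]),\qquad a_0(b)=a_r(b)+1 .
\end{equation}
We decode $b$ by the classical pairing device of taking the excess over a square:
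\[
y_i(b)=\rho_{i-1}-\rho_i^2\qquad(i\in[r]).
\]
Rounding has also been used to pack several unknowns into one in the study of generalized polynomials, see Leibman \cite{leibman}.

\begin{lemma}\label{lem:enum}
We have $y(b)\in\N^r$ for every $b\in\N$. Every vector in $\N^r$ equals $y(b)$ for infinitely many $b$.
\end{lemma}
\begin{proof}
The first claim holds because $\rho_i=\lfloor\sqrt{\rho_{i-1}}\rfloor$. Given $y\in\N^r$, choose any integer $\rho_r\ge\max\{Z+1,y_1,\dots,y_r\}$ and define $\rho_{i-1}=\rho_i^2+y_i$ for $i=r,\dots,1$. Since $y_i\le\rho_r\le\rho_i$, we get $\lfloor\sqrt{\rho_{i-1}}\rfloor=\rho_i$. Also $\rho_0\ge B$, so $b=\rho_0-B$ satisfies $y(b)=y$. Different choices of $\rho_r$ give different $b$.
\end{proof}

By \eqref{eq:a}, each $y_i(b)$ is a quadratic polynomial in $b,a_1(b),\dots,a_r(b)$. We can therefore compute an integer polynomial $T$ of degree at most $d$ with
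\begin{equation}\label{eq:T}
T\bigl(b,a_1(b),\dots,a_r(b)\bigr)=P(y(b))^2-1\qquad\text{for all }b\in\N .
\end{equation}
This value is $-1$ if $y(b)$ is a zero of $P$, and non-negative otherwise.

\paragraph{The costs on the trunk:} Property II) concerns the marginal costs of the two trunks, and property III) concerns their costs. On one edge, each of these determines the other. Along the trunk, the next lemma lets us prescribe them independently. This is the purpose of type $0$, whose congestion is offset from that of type $r$ by one. The spanning argument in the proof is standard for ridge functions, see Pinkus \cite{pinkus}.

\begin{lemma}\label{lem:program}
Treat $b,a_1,\dots,a_r$ as indeterminates, and let $a_0=a_r+1$ and $\ell_j=b+1+\sum_{i=0}^rw_{j,i}a_i$. One can compute $p_1,\dots,p_J\in\Q[x]$ of degree at most $d+1$ such that
\[
\sum_{j=1}^Jp_j(\ell_j)=T\qquad\text{and}\qquad\sum_{j=1}^Jp_j^*(\ell_j)=1 .
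\]
\end{lemma}
\begin{proof}
Let $\varphi_h(x)=(x-1)(x-2)\cdots(x-h)$. Then
\[
\varphi_h^*(x)=x\varphi_h(x)-(x-h-1)\varphi_h(x)=(h+1)\varphi_h(x).
\]
We claim that for $h\in\{d,d+1\}$, the polynomials $\varphi_h(\ell_1),\dots,\varphi_h(\ell_J)$ span the space of all rational polynomials of degree at most $h$ in $b,a_1,\dots,a_r$. Let $\psi$ be a linear functional on this space that vanishes on all of them. For $\xi\in\Q^{r+1}$, put $\ell(\xi)=b+1+\sum_{i=0}^r\xi_ia_i$.

The function $\xi\mapsto\psi(\varphi_h(\ell(\xi)))$ is a polynomial of degree at most $d+1$ that vanishes at $w_1,\dots,w_J$. The Kronecker substitution $\xi_i=z^{(d+2)^i}$ sends its monomials to distinct powers of $z$ with exponents below $J$. The resulting univariate polynomial has the $J$ roots $1,\dots,J$, so it is zero. Hence $\psi(\varphi_h(\ell(\xi)))=0$ for all $\xi$.

Since $a_0=a_r+1$, the form $\ell(\xi)$ ranges over all forms $b+\zeta_0+\sum_{i=1}^r\zeta_ia_i$ with $\zeta\in\Q^{r+1}$. The translates of $\varphi_h$ span all univariate polynomials of degree at most $h$, as repeated differencing shows. Varying $\zeta_0$, we conclude that $\psi$ vanishes on $(b+\sum_{i=1}^r\zeta_ia_i)^\nu$ for all $\nu\le h$ and all $\zeta_1,\dots,\zeta_r$. Comparing coefficients in $\zeta$ shows that $\psi$ vanishes on every monomial of degree $\nu$. Thus $\psi=0$, which proves the claim.

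By solving linear equations, we now find rational $\gamma_j,\gamma_j'$ with
\[
\sum_j\gamma_j\varphi_d(\ell_j)=(d+2)T-1,\qquad\sum_j\gamma_j'\varphi_{d+1}(\ell_j)=1-(d+1)T .
\]
Let $p_j=\gamma_j\varphi_d+\gamma_j'\varphi_{d+1}$. Adding the two equations gives $\sum_jp_j(\ell_j)=T$. Adding them with weights $d+1$ and $d+2$ gives $\sum_jp_j^*(\ell_j)=1$.
\end{proof}

Write $p_j=p_j^+-p_j^-$, where $p_j^+$ and $p_j^-$ are non-constant, have non-negative coefficients, and have degree at most $d+1$. For instance, separate the coefficients by sign and add $x$ to both parts. The trunk bundle $A_j^\sigma$ receives the cost function $p_j^\sigma$.

Each branch has $W=1+k/2$ exits. We will bound the influence of the trunk by
\[
\eta(u)=\sum_{\sigma\in\{+,-\}}\sum_{j=1}^J(p_j^\sigma)^*\bigl(W(u+3)+1\bigr).
\]
This polynomial has degree at most $D-2$ and is non-decreasing on $\N$.

\paragraph{The costs on the exits:} For an integer $L>B$, the main exits receive the cost function $f$ and the side exits of type $i$ receive $g_i$, where
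\[
f=\text{the mean of }(x+L)^D,\qquad g_i=\text{the mean of }\bigl(Q_i(x)+\tfrac12+L\bigr)^D .
\]
For large $L$, the exits dominate the trunk, and side exits are cheap for their users.

\begin{lemma}\label{lem:L}
One can compute an integer $L>B$ such that
\begin{enumerate}
\item[(a)] $f,g_0,\dots,g_r$ have non-negative coefficients;
\item[(b)] $\frac D2(u+L-B)^{D-1}>\eta(u)$ for all $u\in\N$;
\item[(c)] $f(x+1)-f(x)>\eta(x+1)$ for all $x\in\N$;
\item[(d)] $g_i(a)\le f(\max\{Q_i(a),0\})$ for all $i$ and all integers $a\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We show that each condition holds for all sufficiently large $L$. All thresholds come from explicit univariate polynomials with positive leading coefficients, so they are computable.

(a) For $f$, this is Lemma \ref{lem:shift}. The function $g_i$ is a combination of the means of $(Q_i+B)^\nu$ with the positive weights $\binom D\nu(L+\frac12-B)^{D-\nu}$, so the choice of $Z$ applies.

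(b) The left side is at least $(L-B)(u+1)^{D-2}$, and $\eta$ has degree at most $D-2$.

(c) Write $f=\sum_\nu\kappa_\nu x^\nu$. By (a), we have $f(x+1)-f(x)\ge\sum_{\nu=1}^{D-1}\kappa_\nu x^{\nu-1}$ for $x\ge0$. By Lemma \ref{lem:shift}, each of $\kappa_1,\dots,\kappa_{D-1}$ tends to infinity with $L$. They eventually exceed all coefficients of $\eta(x+1)$.

(d) Fix $i$, and let $h\ge2$ be the degree of $Q_i$. Let $\mu_\nu$ be the mean of $x^\nu$, and let $\chi_\nu$ be the mean of $(Q_i+\frac12)^\nu$. With $q=\max\{Q_i(a),0\}$,
\begin{equation}\label{eq:diff}
f(q)-g_i(a)=\sum_{\nu=1}^D\binom D\nu L^{D-\nu}\bigl(\mu_\nu(q)-\chi_\nu(a)\bigr).
\end{equation}
As a polynomial in $a$, the difference $\mu_\nu(Q_i(a))-\chi_\nu(a)$ has the leading coefficient $\frac1{\nu+1}-\frac1{h\nu+1}>0$. So all terms of \eqref{eq:diff} are positive once $a$ exceeds a threshold that does not depend on $L$. For each of the finitely many remaining $a$, the convexity of $Q_i$ and \eqref{eq:Q} give
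\[
\chi_1(a)\le\frac{Q_i(1)+Q_i(a)}2+\frac12\le\frac q2<\frac{q+1}2=\mu_1(q).
\]
For these $a$, expression \eqref{eq:diff} is thus a polynomial in $L$ with positive leading coefficient.
\end{proof}

We fix such an $L$, which completes the network. All costs have degree at most $2^rD$.

\paragraph{The social optima:} Consider any social optimum of any $\Gamma_n$. For a bundle $A$, let $\tp(A)$ be the largest congestion of its edges, and let $\nx(A)$ be the smallest congestion plus one. Since $c_A^*$ is strictly increasing, congestions within a bundle differ by at most one. Hence
\[
\tp(A)\le\nx(A)\le\tp(A)+1 .
\]
If $X\ne X'$ are exits and $X$ is used, then
\begin{equation}\label{eq:exchange}
\sum_{A\in R(X)\setminus R(X')}c_A^*(\tp A)\ \le\sum_{A\in R(X')\setminus R(X)}c_A^*(\nx A).
\end{equation}
To see this, remove one unit from a fullest edge of each bundle on the left, add one unit to an emptiest edge of each bundle on the right, and adjust the gates. The result is an integral flow of value $n$ in an acyclic graph, so it is the congestion vector of a state. Its social cost cannot be lower than the optimum.

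We think of each edge of an exit as having \emph{slots} $1,2,\dots$, of which the first $x_e$ are occupied. Slot $a$ has \emph{level} $a$ in a main exit, and level $Q_i(a)+\frac12$ in a side exit of type $i$. A slot of level $\lambda$ has marginal cost $(\lambda+L)^D$. Exactly $n$ slots are occupied. From now on, $\lambda$ denotes the highest level of an occupied slot, and $u=\max\{0,\lceil\lambda\rceil\}$.

By \eqref{eq:Q}, every edge of an exit has congestion at most $u+3$. Thus a trunk bundle $A$ carries at most $KW(u+3)$ players and has $\nx(A)\le W(u+3)+1$. Summing over all trunk bundles gives
\begin{equation}\label{eq:trunk}
\sum_{A\text{ trunk}}c_A(\tp A)\le\sum_{A\text{ trunk}}c_A^*(\nx A)\le\eta(u).
\end{equation}
For the routes of the two main exits, we define
\[
\pay^\sigma=\sum_{A\in R(X^\sigma)}c_A(\tp A),\qquad\ent^\sigma=\sum_{A\in R(X^\sigma)}c_A(\nx A).
\]

\begin{lemma}\label{lem:opt}
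Every social optimum has the following properties.
\begin{enumerate}
\item[(a)] All slots of level below $\lambda$ are occupied. In particular, $\lambda\le\tp(X^\sigma)+1$ for both $\sigma$.
\item[(b)] If slot $a$ is occupied on an edge of a side exit of type $i$, then $Q_i(a)\le\tp(X^\sigma)$ for both $\sigma$.
\item[(c)] For $\sigma\ne\sigma'$, we have $\tp(X^\sigma)\le\nx(X^{\sigma'})$. If both sides equal $b+1$, then $\sigma=-$, $\sigma'=+$, and
\[
\ent^+-\pay^-=P(y(b))^2-1 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $X$ contain an occupied slot of level $\lambda$, and suppose that $X'$ contains a free slot of lower level. Levels are multiples of $\frac12$, so slot $\nx(X')$ of $X'$ has level at most $\lambda-\frac12$. We have $X\ne X'$ because $\tp(X)\le\nx(X)$. By \eqref{eq:exchange} and \eqref{eq:trunk},
\[
(\lambda+L)^D-(\lambda-\tfrac12+L)^D\le\eta(u).
\]
Now $\lambda-\frac12\ge u-B$. For $\lambda>0$ this follows from $u\le\lambda+\frac12$, and for $\lambda<0$ from $Q_i>-B$. So the left side is at least $\frac D2(u+L-B)^{D-1}$, contradicting Lemma \ref{lem:L}(b). Finally, $X^\sigma$ has a free slot of level $\nx(X^\sigma)$, so $\lambda\le\nx(X^\sigma)\le\tp(X^\sigma)+1$.

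(b) We have $Q_i(a)+\frac12\le\lambda\le\tp(X^\sigma)+1$, and $Q_i(a)$ is an integer.

(c) The inequality is strict if $X^\sigma$ is unused. Otherwise $\tp(X^\sigma)\le\lambda\le\nx(X^{\sigma'})$. If both sides equal $b+1$, then $\lambda=b+1$. No side exit has a slot of this level, so by (a) every edge of a side exit of type $i$ has congestion exactly $a_i(b)$. The $j$th trunk bundle of either branch therefore carries $K\sum_iw_{j,i}a_i(b)$ more players than the main exit of that branch. Players are spread evenly within bundles, so
\[
\tp(A_j^\sigma)=\nx(A_j^{\sigma'})=b+1+\sum_{i=0}^rw_{j,i}a_i(b)=\ell_j .
\]
Apply \eqref{eq:exchange} to $X^\sigma$ and $X^{\sigma'}$. The terms $f^*(b+1)$ cancel, which leaves $\sum_j(p_j^\sigma)^*(\ell_j)\le\sum_j(p_j^{\sigma'})^*(\ell_j)$. By Lemma \ref{lem:program}, the sum for $+$ exceeds the sum for $-$ by one. Hence $\sigma=-$ and $\sigma'=+$. Lemma \ref{lem:program} and \eqref{eq:T} now give $\ent^+-\pay^-=\sum_jp_j(\ell_j)=P(y(b))^2-1$.
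\end{proof}

Lemmas \ref{lem:enum} and \ref{lem:opt} establish properties I) to III). We turn to property IV).

\paragraph{Placing the tolls:} If $P$ has no zero, the two main routes are always in balance, and only the side exits have to be made less attractive.

\begin{lemma}\label{lem:upper}
If $P$ has no zero in $\N^r$, then every social optimum of every $\Gamma_n$ can be implemented by tolling only gates.
\end{lemma}
\begin{proof}
We first show that $\pay^\sigma\le\ent^{\sigma'}$ for all $\sigma,\sigma'$. This is clear for $\sigma=\sigma'$. Let $\sigma\ne\sigma'$ and $x=\tp(X^\sigma)$. If $x=\nx(X^{\sigma'})$, the claim follows from Lemma \ref{lem:opt}(c), since $P(y(b))$ is a non-zero integer. Otherwise $x+1\le\nx(X^{\sigma'})$. Lemma \ref{lem:opt}(a) gives $u\le x+1$, so \eqref{eq:trunk} and Lemma \ref{lem:L}(c) yield
\[
\pay^\sigma\le f(x)+\eta(x+1)<f(x+1)\le\ent^{\sigma'} .
\]

Hence $\Lambda=\max\{\pay^+,\pay^-\}$ lies in both intervals $[\pay^\sigma,\ent^\sigma]$. We can thus give each bundle $A$ of the two main routes a weight $\omega_A\in[c_A(\tp A),c_A(\nx A)]$ such that both routes have total weight $\Lambda$.

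For a side exit $X$ of type $i$ in branch $\sigma$, let $\omega_X=g_i(\tp X)$ and $a=\max\{\tp X,1\}$. By \eqref{eq:Q} and Lemma \ref{lem:opt}(b), we have $Q_i(a)\le\tp(X^\sigma)$. Lemma \ref{lem:L}(d) then gives
\[
\omega_X\le g_i(a)\le f(\tp X^\sigma)\le\omega_{X^\sigma}.
\]
All trunk bundles of $R(X)$ belong to $R(X^\sigma)$, so $R(X)$ has weight at most $\Lambda$. We toll the gate of $X$ with the difference.

Now give every edge of a bundle $A$ the weight $\omega_A$, and every gate its toll as weight. All $s$-$t$ paths have weight $\Lambda$, and the weight of each edge $e$ lies between $c_e(x_e)+\theta_e$ and $c_e(x_e+1)+\theta_e$. A player moving from $\pi$ to $\pi'$ saves at most the weight of $\pi\setminus\pi'$ and pays at least the weight of $\pi'\setminus\pi$. These two weights are equal, so she does not gain.
\end{proof}

\begin{lemma}\label{lem:lower}
For all sufficiently large $n$, we have $\tau(n)\ge k$. If $P$ has a zero in $\N^r$, then $\tau(n)\ge k+K$ for infinitely many $n$.
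\end{lemma}
\begin{proof}
Let $\theta$ implement a social optimum of $\Gamma_n$. Consider a side exit $X$ of type $i$ at $v_j^\sigma$, and let $a=\nx(X)$ and $x=\tp(X^\sigma)$. Only finitely many slots lie below any given level, so $\lambda$ tends to infinity with $n$, uniformly over all optima. By Lemma \ref{lem:opt}(a), so do $a$ and $x$. Slot $a-1$ of $X$ is occupied, so $Q_i(a-1)\le x$ by Lemma \ref{lem:opt}(b).

Let $h\ge2$ be the degree of $Q_i$. As polynomials in $a$, both $g_i(a)$ and $f(Q_i(a-1))$ have degree $hD$. Their leading coefficients are $\frac1{hD+1}$ and $\frac1{D+1}$, respectively. Hence $g_i(a)<f(x)$ for large $n$. A player on a fullest edge of $X^\sigma$ pays at least $f(x)$ from $v_j^\sigma$ on. She could instead take an emptiest edge of $X$ and its gate, so one of these two edges must be tolled. This accounts for $k$ tolled edges, none of which lies on a main route.

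Now let $P(y(b))=0$ and
\[
n=K\Bigl(2b+1+2\sum_{i=0}^rw_{J,i}\,a_i(b)\Bigr).
\]
There are exactly $n-K$ slots of level below $b+1$, and $2K$ slots of level $b+1$. By Lemma \ref{lem:opt}(a), every optimum has $\lambda=b+1$ and occupies all of the former and $K$ of the latter. If one of these $K$ slots were in $X^+$, then a slot of level $b+1$ in $X^-$ would be free. This would give $\tp(X^+)=\nx(X^-)$, contradicting Lemma \ref{lem:opt}(c).

So all edges of $X^-$ have congestion $b+1$, all edges of $X^+$ have congestion $b$, and $\ent^+=\pay^--1$. Every bundle carries a multiple of $K$ players, so its edges are equally congested. Before tolls, a player using $X^-$ therefore pays exactly $\pay^-$, and every path through $X^+$ would cost her exactly $\pay^--1$. Each of these paths must contain a tolled edge. As $R(X^+)$ contains $K$ edge-disjoint $s$-$t$ paths, at least $K$ further edges are tolled. By Lemma \ref{lem:enum}, a zero of $P$ yields infinitely many such $b$, and hence arbitrarily large such $n$.
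\end{proof}

Multiplying all costs by a common denominator makes the coefficients integral and does not change which sets serve which $n$. The constant $k$, the degree bound $2^rD$, and the graphs $G_K$ do not depend on $P$. Lemmas \ref{lem:upper} and \ref{lem:lower} therefore prove our main result.

\begin{theorem}\label{th:main}
There are constants $k$ and $d_0$ and series-parallel graphs $G_1,G_2,\dots$, where $G_K$ has $\Theta(K)$ edges and $G_1$ is extension-parallel, such that the following holds for every fixed $K\ge1$. Given cost polynomials on $G_K$ with non-negative integer coefficients and degree at most $d_0$, no algorithm distinguishes between these two cases:
\begin{enumerate}
\item[i)] One set of $k$ edges serves every $n$, and $\tau(n)=k$ for all sufficiently large $n$.
\item[ii)] We have $\tau(n)\ge k+K$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

\begin{corollary}
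For such costs, each of $\tau_\infty$, $\tau_{\max}$, and $\tfix$ is uncomputable on the fixed graph $G_1$. On series-parallel graphs, no algorithm approximates any of them within a factor $o(m)$. Furthermore, the least $n$ with $\tau(n)>k$, where it exists, is not bounded by any computable function of the costs on $G_1$.
\end{corollary}
\begin{proof}
All three numbers equal $k$ in case i) and are at least $k+K$ in case ii). A factor $o(m)$ is smaller than $(k+K)/k$ on $G_K$ for some fixed large $K$. A computable bound on the least $n$ would let us tell the cases apart by computing finitely many values of $\tau$.
\end{proof}

\section{Serving All Player Numbers under Affine Costs}

This section shows how to compute the entire function $\tau$ when the costs are affine and the graph is arbitrary. Following Bertrand, Markey, Sadhukhan, and Sankur \cite{bertrand}, we describe the relevant states in Presburger arithmetic, the first-order theory of the integers with addition and order. A subset of $\N$ defined in this theory is eventually periodic, and a threshold, a period, and the initial values can be computed from the formula \cite{ginsburg}. We have to express global optimality and the existence of real tolls by linear conditions.

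Let $\Pi$ be the set of simple $s$-$t$ paths. Up to renaming players, a state is a vector $z\in\N^\Pi$ with $\sum_\pi z_\pi=n$. Its congestion vector is $x=Mz$, where $M$ is the edge-path incidence matrix. Its social cost $C(z)$ is a polynomial of degree at most two.

\paragraph{Optimality:} We use the optimality criterion of Murota, Saito, and Weismantel \cite{murota}, and recall the short argument. The lattice $\{(h,Mh):h\in\mathbb{Z}^\Pi,\ \sum_\pi h_\pi=0\}$ has a Graver basis $\mathcal G$ \cite{graver,onn}. This is a finite, computable subset such that every lattice vector is a sum of elements of $\mathcal G$ with no cancellation in any coordinate.

Let $z+h$ be another state with $n$ players, and decompose $(h,Mh)=\sum_i(h_i,Mh_i)$ in this way. Each $z+h_i$ is non-negative, and hence a state. Increments of a convex univariate function are superadditive over steps of equal sign. Applying this to every edge gives
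\[
C(z+h)-C(z)\ge\sum_i\bigl(C(z+h_i)-C(z)\bigr).
\]
So $z$ is optimal if and only if $C(z+h)\ge C(z)$ for every $(h,Mh)\in\mathcal G$ with $z+h\ge0$. For fixed $h$, the difference $C(z+h)-C(z)$ is affine in $z$. Optimality is therefore a Boolean combination of linear inequalities in $z$ that does not depend on $n$.

\paragraph{Tolls:} Fix $F\subseteq E$ and the set $U\subseteq\Pi$ of paths with $z_\pi\ge1$. A vector $\theta\ge0$ vanishing outside $F$ implements $z$ if and only if
\[
\sum_{e\in\pi\setminus\pi'}\bigl(c_e(x_e)+\theta_e\bigr)\le\sum_{e\in\pi'\setminus\pi}\bigl(c_e(x_e+1)+\theta_e\bigr)\qquad\text{for all }\pi\in U,\ \pi'\in\Pi .
\]
This system is linear in $(z,\theta)$. Fourier--Motzkin elimination of $\theta$ leaves a rational linear system in $z$. We take the disjunction over all $U$, add the optimality condition and $\sum_\pi z_\pi=n$, and quantify $z$ existentially. The result is a Presburger formula stating that $F$ serves $n$. Since there are finitely many sets $F$, we obtain the following theorem.

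\begin{theorem}\label{th:affine}
In every network with affine costs, and for every $F\subseteq E$, the set of player numbers served by $F$ is eventually periodic, and a finite description of it can be computed. Consequently, $\tau$ is eventually periodic, and $\tau_\infty$, $\tau_{\max}$, and $\tfix$ are computable.
\end{theorem}

\paragraph{Quadratic costs:} The periodicity does not extend to degree two. Take two parallel links with costs $x^2$ and $2x^2$, and let $\alpha=2-\sqrt2$. With $x$ players on the first link, the social cost is $C(x)=x^3+2(n-x)^3$. For $0\le x<n$,
\[
4\bigl(C(x+1)-C(x)\bigr)=3\bigl((2x+1)^2-2(2n-2x-1)^2\bigr)-1 .
\]
The bracket on the right is a non-zero integer with the sign of $x+\frac12-\alpha n$. Hence the optimal $x$ is unique and is the integer nearest to $\alpha n$.

A state is an equilibrium without tolls if and only if $x\le\sqrt2(n-x+1)$ and $\sqrt2(n-x)\le x+1$, that is, $1-\sqrt2\le x-\alpha n\le\alpha$. The optimum always meets the upper bound. It violates the lower bound exactly if the fractional part of $\alpha n$ lies in $(\sqrt2-1,\frac12)$. In that case, the toll $2(n-x)^2-(x+1)^2$ on the first link implements it. Since $\alpha$ is irrational, the fractional parts of $\alpha n$ are dense in $[0,1]$ along every infinite arithmetic progression. This proves the next statement.

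\begin{proposition}
For two parallel links with costs $x^2$ and $2x^2$, we have $\tau(n)=1$ if the fractional part of $(2-\sqrt2)n$ lies in $(\sqrt2-1,\frac12)$, and $\tau(n)=0$ otherwise. In particular, $\tau$ is not eventually periodic.
\end{proposition}

\paragraph{Non-atomic games:} Suppose that the demand $n$ and the path flows $z$ are real, and that in an equilibrium all used paths must be shortest. For polynomial costs of any degree, ``$F$ serves $n$'' is then a first-order formula over the ordered field of real numbers. By Tarski's theorem \cite{tarski}, the demands served by $F$ form a computable finite union of intervals. The non-atomic versions of $\tau_\infty$, $\tau_{\max}$, and $\tfix$ are therefore computable, even for the networks of Theorem \ref{th:main}.

\section{Conclusion}

We asked how many tollbooths a symmetric atomic network congestion game needs if the number of players is not known in advance. For affine costs, the number of booths eventually repeats, so finitely many player numbers determine the answer. For polynomial costs of a sufficiently large constant degree, the answer cannot be computed on one fixed series-parallel graph, and it cannot be approximated within any sublinear factor on series-parallel graphs.

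Our reduction relies on exact optima and exact equilibria, and it needs large constants. We do not know the smallest degree at which the problem becomes undecidable. By Theorem \ref{th:affine}, it is at least two. We also do not know whether one can decide that a network with polynomial costs never needs a tollbooth.

\end{document}
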